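# Limits of Generalized Leaf Removal on Scale-Free Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a scale-free hypergraph survives generalized greedy leaf removal for the minimum vertex cover problem, and how much a stronger exchange rule can gain. Our ensemble has independent hyperedges with Zipf vertex weights, degree exponent $1<\gamma<2$, and bounded cardinalities, the smallest being $d$. A transition occurs at $\gamma_c=2-1/(d-1)$. Above $\gamma_c$ the core size is bounded in probability. Below $\gamma_c$, a hypergraph on $n$ vertices has a core of order $(n\log^{d-2}n)^{1/(3-\gamma)}$, and we find the leading constant. In that regime the strongest deletion rule justified by exchanging one vertex for another leaves $n^{1-(d-1)(2-\gamma)/d+o(1)}$ vertices. Such rules can therefore shrink the core by a power of $n$, but cannot move the transition.

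---

Systems whose members interact in groups, such as the authors of a paper or the metabolites in a reaction, are described by hypergraphs. A basic task on a hypergraph is the minimum vertex cover (MVC) problem: choose as few vertices as possible so as to meet every hyperedge. The problem is NP-hard, but simple reductions often leave only a small remainder, the core.

For graphs, the core left by greedy leaf removal (GLR) is well understood [1–3]. On random $d$-uniform hypergraphs with Poisson degrees it appears at mean degree $\mathrm e/(d-1)$ [4]; see [5] for the related packing problem. Coutinho, Zhou and Liu [6] studied a generalized GLR built from two containment rules, also used by Weihe [7]. They gave mean-field equations for its core, found very small cores in real data, and asked why. Bläsius *et al.* [8] examined the same question numerically for degree exponents of at least two. They found that heterogeneity and, above all, locality help.

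The equations of [6] describe locally tree-like hypergraphs, where containment arises only through leaves and one-vertex hyperedges. Here we solve an ensemble in which the other containments change the order of magnitude of the core. We know of no earlier rigorous solution of this kind. We then find exactly how far the exponent of the core can be lowered by one-for-one exchange rules.

Consider the hyperedges $\{1,2,u\}$, $\{1,2,v\}$, $\{3,4,v\}$ and $\{3,4,w\}$. Suppose that $1,2,3,4$ lie in many other hyperedges, and $u,v$ in none. Deleting the leaf $u$ leaves $\{1,2\}$, which makes $\{1,2,v\}$ redundant. Now $v$ is a leaf, and deleting it makes $\{3,4,w\}$ redundant. This cascade never creates a one-vertex hyperedge, so a tree-like calculation misses it.

For the MVC problem, the generalized GLR repeats two rules and discards vertices that lie in no hyperedge.

*(Rule 1)* Delete a hyperedge that contains another hyperedge.

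*(Rule 2)* Delete a vertex $v$ from all its hyperedges if they all contain some other vertex $u$.

The final hypergraph is unique up to isomorphism [9]. Its vertices of degree at least two form the core, $\mathrm v_{\rm core}$. We call two special cases *leaf moves*: Rule 1 when the smaller hyperedge is a singleton, and Rule 2 when $v$ has degree one.

To define the ensemble, fix $1<\gamma<2$, integers $2\le d\le D$, and constants $a_d=1$ and $a_{d+1},\dots,a_D\ge0$. Put

$$\sigma=\gamma-1,\qquad \rho=2-\gamma,\qquad s=1/\sigma,\qquad \theta=(d-1)\rho .$$

Vertices are positive integers, and $\pi(e)$ is the product of the members of a set $e$. Each set with $d\le|e|\le D$ independently occurs as a hyperedge of $\mathcal H_N$ a Poisson number of times, with mean

$$a_{|e|}\,\bigl(N/\pi(e)\bigr)^{s}.$$

This is a rank-one edge-exchangeable hypergraph [10, 11] with weights $i^{-s}$. It has $n=\Theta(N)$ non-isolated vertices. Their limiting degree distribution, with copies counted, decays as $k^{-\gamma}$. All limits are as $N\to\infty$, and "whp" means with probability tending to one. Note that $\gamma<\gamma_c=2-1/(d-1)$ is equivalent to $\theta>1$.

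**Theorem 1.** *(a) If $\gamma<\gamma_c$, then in probability*

$$\frac{|\mathrm v_{\rm core}|}{(N\log^{d-2}N)^{1/(3-\gamma)}}\longrightarrow\Gamma(1+\rho)\left[\frac{(\sigma\Gamma(\rho))^{\sigma}\,V}{(d-1)!\,(1+\rho)^{d-2}}\right]^{1/(1+\rho)},$$

*where*

$$V=\frac1{(d-2)!}\sum_{0\le k<1/\rho}(-1)^k\binom{d-1}{k}(1-k\rho)^{d-2}>0 .$$

*Leaf moves alone leave $(2-\gamma+o(1))n$ vertices whp.*

*(b) If $\gamma>\gamma_c$, then $|\mathrm v_{\rm core}|$ is bounded in probability. In particular, whp the generalized GLR followed by exhaustive search finds a minimum cover in polynomial time.*

Only the smallest cardinality enters. For $d=2$, part (b) applies to every $1<\gamma<2$. For $d\ge3$, the exponent of the core jumps from $(d-1)/d$ to zero at $\gamma_c$.

The example suggests where the exponent comes from. Deleting leaves with labels near $y$ creates the $(d-1)$-sets with product up to about $x=Ny^{-\rho}$. These turn the vertices beyond $Nx^{-\rho}$ into leaves. Unless smaller hyperedges take over, the cascade stops near $x=y=N^{1/(1+\rho)}$.

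Rule 2 is valid because $v$ can be exchanged for $u$ in any cover. The same reasoning allows $u$ to depend on the cover. Let $U$ be the set of remaining vertices.

*(Swap rule)* Delete $v$ if, for every cover $S\subseteq U$ containing $v$, there is $u\in U\setminus\{v\}$ such that $(S\setminus\{v\})\cup\{u\}$ is a cover.

By definition, this includes every deletion justified by a one-for-one exchange. On graphs it is the familiar removal of a vertex whose neighbours form a clique. For fixed $D$ it can be tested in polynomial time.

**Theorem 2.** *Let $\gamma<\gamma_c$ and $\beta=1-\theta/d$. Whp, every sequence of swap deletions in $\mathcal H_N$ leaves at least $N^{\beta-o(1)}$ vertices that do not form singleton hyperedges, and every maximal sequence leaves at most $N^{\beta+o(1)}$ vertices.*

The inequality $\beta<1/(3-\gamma)$ is equivalent to $\theta>1$. The exponents of $n$ for $\gamma<\gamma_c$ are collected below.

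| Quantity | Exponent | $d=3,\ \gamma=4/3$ |
|---|---|---|
| Remainder after leaf moves | $1$ | $1$ |
| Core of the generalized GLR | $1/(3-\gamma)$ | $3/5$ |
| Remainder after the swap rule | $1-\theta/d$ | $5/9$ |
| Minimum cover (upper bound) | $1/(1+\theta)$ | $3/7$ |

Exchanging vertices with hyperedges gives the same statements for the minimum hyperedge cover problem on the dual of $\mathcal H_N$.

These results give one mechanism for the small cores that prompted the question in [6]. Sufficiently heavy tails can drive the relative core size to zero without any geometry, even where leaf moves leave a finite fraction. Yet such a core can still exceed the minimum cover by a power of $n$, and no swap rule closes that gap. Our lower bounds concern these reduction rules, not all algorithms. The case $\gamma=\gamma_c$ and the effect of exchanging several vertices at once remain open.

---

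# Supplementary Information

## Organization

Sec. I collects the tools and treats leaf moves. Secs. II and III compute the core on the two sides of the transition. Sec. IV proves Theorem 2.

## I. Preliminaries

### A. Notation and sums

Write

$$M=N^s,\quad \omega=\exp\sqrt{\log N},\quad K=\lceil\log^2N\rceil,\quad t=\lceil(\log\log N)^2\rceil,\quad b=\sigma\Gamma(\rho).$$

Powers of $\log N$ are $\omega^{o(1)}$, and $\omega^{O(t)}=N^{o(1)}$. We often use $s\rho=s-1$. The letter $c$ denotes a positive constant that may change between occurrences. The *intensity* of a family of sets is the expected number of hyperedges in it.

There are $O(x\log^{j-1}(2x))$ sets of size $j$ with product at most $x$. Dyadic summation gives, for $1\le x\le N^{O(1)}$,

$$\text{intensity of }\{e\ni v:\ \pi(e\setminus v)\ge x\}\ \le\ Mv^{-s}x^{1-s}\omega^{o(1)}. \tag{1}$$

If $h\ge 1$ and $x/h\to\infty$, comparison with integrals gives

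$$\sum_{v>h}v^{-s}\mathrm e^{-(x/v)^s}\sim bx^{1-s},\qquad \sum_{v>h}v^{-2s}\mathrm e^{-(x/v)^s}\sim\rho bx^{1-2s}, \tag{2}$$

$$\sum_{v>h}\Pr\bigl[\mathrm{Po}((x/v)^s)\ge2\bigr]\sim\Gamma(1+\rho)\,x. \tag{3}$$

We use two facts about Poisson processes [12].

- *Mecke's formula.* The expected number of lists of distinct hyperedges with a given property is a sum over possible lists. Each term is the product of their intensities, times the probability of the property after adding them to an independent copy of the hypergraph.
- *The Poincaré inequality.* The variance of a statistic is at most the intensity-weighted sum of the mean squared changes caused by adding one hyperedge.

### B. Degrees and leaf moves

The degree of $v$ is Poisson with mean $\kappa_vMv^{-s}$, where $\kappa_v>0$ tends to a constant $\kappa>0$ as $v\to\infty$. As in Karlin's urn scheme [13], summing over $v$ gives $\mathbb En\sim\Gamma(\rho)\kappa^\sigma N$. Likewise, the expected number of vertices of degree $k\ge1$ is asymptotic to $\sigma\Gamma(k-\sigma)\kappa^\sigma N/k!$.

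By the Poincaré inequality, the number with degree at least $k$ has variance at most $Dk\sum_v\Pr[\deg v=k]=O(N)$. These counts are therefore concentrated, and a fraction $\sigma+o(1)$ of the vertices are leaves.

Leaf moves can create a first singleton only if some hyperedge contains at least $d-1$ leaves. By Mecke's formula and (2), the expected number of such hyperedges is

$$O\bigl(MN^{(d-1)(1-s)}\bigr)=O\bigl(N^{s(1-\theta)}\bigr).$$

For $\theta>1$, whp leaf moves delete only the initial leaves. This leaves $(\rho+o(1))n$ vertices, as claimed in Theorem 1(a).

### C. Properties of the rules

Let $U$ be the current vertex set. A *trace* is a set $e\cap U$, where $e$ is an original hyperedge. Under Rules 1 and 2, every current hyperedge is a trace, and every trace contains a current hyperedge. Call $Z\subseteq U$ *independent* if it contains no trace, and *dependent* otherwise.

**Lemma 1.** *(i) If $Z\cup\{v\}$ is an original hyperedge and $Z\subseteq U\setminus\{u,v\}$ is independent, then $v$ is not isolated and cannot be deleted in favour of $u$.*

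*(ii) When no rule applies, each $v\in U$ either forms a singleton trace or lies in two original hyperedges $e$, different as sets, for which $(e\cap U)\setminus\{v\}$ is independent.*

*Proof.* (i) Some current hyperedge lies inside $Z\cup\{v\}$. It contains $v$ and avoids $u$.

(ii) If $v$ forms no singleton, it lies in two current hyperedges, since Rule 2 does not apply. They are different inclusion-minimal traces, since Rule 1 does not apply. ∎

### D. Two probabilistic tools

**Lemma 2.** *Let $|X|=d-j$ with $j\ge1$, and let $I=(y,2y]$ be disjoint from $X$, where $y\ge\omega$. Suppose the sets $X\cup Y$ with $Y\subseteq I$ and $|Y|=j$ have total intensity at least $\omega^c$. For each $v\in I$, let $\mathcal E_v$ be a fixed family of sets containing $v$, of intensity at most $\omega^{-c}$.*

*With probability $1-\mathrm e^{-\Omega(K)}$, there is a hyperedge $X\cup Y$ of this form such that every hyperedge in $\bigcup_{v\in Y}\mathcal E_v$ is a copy of it.*

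*Proof.* Split $I$ into $K$ nearly equal parts. In each part, examine the sets $Y$ one at a time until $X\cup Y$ is present. Each part has intensity $\Omega(\omega^c/K^j)$, so all these searches succeed with the required probability.

The unexamined sets keep their Poisson law. If all $K$ choices violate the conclusion, then the families $\mathcal E_v$ of the chosen vertices contain at least $K/D$ further hyperedges. These families have total intensity at most $jK\omega^{-c}=o(1)$, so this has probability $\mathrm e^{-\Omega(K)}$. ∎

This error probability permits a union bound over polynomially many $X$.

The *branching process* of a Poisson hypergraph gives each node an independent copy of the Poisson family of hyperedges through it. The other members of those hyperedges are treated as new nodes.

**Lemma 3.** *Consider a Poisson hypergraph of bounded cardinality. Suppose the intensity through any one node is at most $\omega^{O(1)}$, and through any two nodes is at most $N^{-c}$. Explore $N^{o(1)}$ given roots in turn to depth $O(t)$, ignoring hyperedges found earlier.*

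*Each exploration can be coupled to a fresh branching process so that, conditionally on the past, it succeeds with probability $1-N^{-c}$. Success means that the two agree, that they have $N^{o(1)}$ nodes, and that their non-root nodes avoid all roots and all earlier explorations. A failed exploration is stopped at once.*

*Proof.* Reveal hyperedges one at a time. By Poisson tails, we may stop at any degree exceeding a fixed large power of $\omega$, at a cost of at most $\mathrm e^{-\omega}$ per node. Thus only $N^{o(1)}$ nodes are ever seen.

Every previously examined set contains a node already seen. The two processes can therefore be run identically until one of them produces a hyperedge joining the current node to a node already seen. This has probability at most $N^{o(1)}N^{-c}$. ∎

In the same way, any class of hyperedges with intensity at most $N^{-c}$ at each node is missed with probability $1-N^{-c}$.

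## II. The core for $\gamma<\gamma_c$

Here $\theta>1$, so $d\ge3$. Put

$$L=N^{1/(1+\rho)},\qquad M=L^{2s-1},\qquad h=L/\omega .$$

Call a vertex a *hub* if it is at most $h$, and *rare* otherwise. A *tuple* is a set of $d-1$ hubs. Hyperedges without hubs have intensity $O(Mh^{d(1-s)})=L^{s(1-\theta)+o(1)}$, so whp there are none.

### A. Counting tuples

Fix $\eta>0$ so small that $(d-1)\eta<1<(d-1)(\rho-\eta)$ and $2\eta<\sigma$. Among the tuples with product greater than $h$:

- $\mathcal T^-$ consists of those with all members in $[L^\eta,L^{\rho-\eta}]$;
- $\mathcal T^+$ consists of those with all members at most $L^{\rho+2\eta}$.

Let $V(p,q)$ be the volume of $\{z\in[p,q]^{d-2}:1-\sum_i z_i\in[p,q]\}$. Set $V^-=V(\eta,\rho-\eta)$ and $V^+=V(0,\rho+2\eta)$. Both are positive. As $\eta\to0$ they tend to $V(0,\rho)>0$, which equals $V$ by inclusion–exclusion.

For $x=L^{1+o(1)}$ with $x/h\to\infty$,

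$$\#\{Z\in\mathcal T^\pm:\pi(Z)\le x\}\sim J^\pm x,\qquad J^\pm=\frac{V^\pm\log^{d-2}L}{(d-1)!}. \tag{4}$$

For tuples whose members all exceed $L^\delta$, this follows by replacing the count with a volume and taking logarithmic coordinates. The remaining tuples number $O(\delta x\log^{d-2}L)$, and we let $\delta\to0$.

Call a tuple *clean* if it does not contain the hub part of any hyperedge with two or more rare vertices. Let $Y$ be obtained from $Z\in\mathcal T^-$ by dropping $i$ members. Then $\pi(Y)\ge hL^{-i(\rho-\eta)}$. The offending hyperedges with hub part $Y$ have intensity

$$O\bigl(M\pi(Y)^{-s}h^{(1-s)\max(2,i+1)}\bigr).$$

This is at most $L^{-is\eta+o(1)}$ for $i\ge1$, and at most $L^{1-s+o(1)}$ for $i=0$. Hence each $Z\in\mathcal T^-$ is clean with probability $1-N^{-c}$.

Since all cardinalities are at least $d$, we have the following fact.

(∗) *A clean tuple $Z$ is independent as long as $U$ contains all hubs and every rare $v$ for which $Z\cup\{v\}$ is a hyperedge.*

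### B. Survival of the hubs

**Lemma 4.** *Whp no sequence of applications of Rules 1 and 2 deletes a hub.*

*Proof.* Let $\mathcal J$ consist of the clean $Z\in\mathcal T^-$ with $L\omega<\pi(Z)\le2L\omega$ that form no hyperedge with a single rare vertex. The last condition fails with probability $O(M(L\omega)^{-s}h^{1-s})=O(1/\omega)$. By (4) and Markov's inequality, whp $|\mathcal J|\ge L\omega$. Any one vertex lies in at most $L^{1-\eta+o(1)}$ members of $\mathcal J$.

The family $\mathcal J$ is independent of the hyperedges consisting only of hubs. Given hubs $u,v$, consider the sets $Z\cup\{v\}$ with $Z\in\mathcal J$ avoiding both. Their intensity is at least

$$\tfrac12L\omega\cdot M(2L\omega h)^{-s}=\Omega(\omega).$$

Whp one such set is present for every pair $u,v$. By (∗), the members of $\mathcal J$ are independent until the first hub is deleted. They also avoid every rare vertex. Lemma 1(i) therefore rules out that first deletion. ∎

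### C. The cascade

Let $U$ now be any final vertex set. Whp every trace contains a hub, so Lemma 1(ii) gives a second fact.

(∗∗) *Each rare vertex of $U$ lies in two different hyperedges whose hub parts are independent.*

**Lemma 5.** *Whp every tuple with product at most $h$ is dependent, and so is every $(d-2)$-set with product at most $L^{\sigma-\eta}$.*

*Proof.* Let $Z$ be a tuple with $\pi(Z)=L/z$, where $z\ge\omega$. Apply Lemma 2 with

$$X=Z,\qquad I=(Lz,2Lz],\qquad \mathcal E_v=\{e\ni v:\pi(e\setminus v)\ge\pi(Z)\}.$$

The candidates have intensity $\Omega(z)$. By (1), each $\mathcal E_v$ has intensity at most $\omega^{o(1)}/z$.

Thus whp every such $Z$ has a hyperedge $Z\cup\{v\}$ for which all other hyperedges through $v$ contain a tuple of smaller product. By induction on $\pi(Z)$, those tuples are dependent. Fact (∗∗) gives $v\notin U$, so $Z$ is a trace.

For a $(d-2)$-set $X$ as in the statement, apply Lemma 2 with $I=(L\omega,2L\omega]$ and $\mathcal E_v=\{e\ni v:\pi(e\setminus v)>h\}$. The candidates have intensity at least $L^{s\eta-o(1)}$, and each $\mathcal E_v$ has intensity at most $\omega^{-1+o(1)}$. We obtain a hyperedge $X\cup\{u,v\}$. By the first part and (∗∗), neither $u$ nor $v$ is in $U$. So $X$ is a trace. ∎

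Let $v$ be rare, let $e\ni v$ have an independent hub part, and put $T=e\setminus v$. We claim that

$$T\in\mathcal T^+\quad\text{or}\quad\pi(T)\ge L^{1+\eta}. \tag{5}$$

If $T\notin\mathcal T^+$, there are four cases, in which we use Lemma 5.

- If $T$ has at least two rare vertices, then $\pi(T)>h^2$.
- If it has exactly one, then $\pi(T)>hL^{\sigma-\eta}$.
- If it consists of at least $d$ hubs, then each tuple in it has product above $h$. Hence $\pi(T)>h^{d/(d-1)}$.
- If it is a tuple, then one member exceeds $L^{\rho+2\eta}$, and the others have product above $L^{\sigma-\eta}$.

This proves (5). Call hyperedges of the second kind in (5) *exceptional at $v$*. By (1), their intensity is at most $N^{-c}$ at each rare $v$.

In both cases of (5), $\pi(T)>h$. By (1), the expected number of $v>L\omega^2$ lying in a hyperedge with $\pi(e\setminus v)>h$ is at most $L\omega^{1-s+o(1)}=o(L)$. There are also only $o(L)$ hubs. It remains to count the vertices of $U$ in $(h,L\omega^2]$.

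### D. Size of the core

Let $G^\pm$ be the bipartite multigraph joining a rare vertex $v$ to $Z\in\mathcal T^\pm$ once for each copy of $Z\cup\{v\}$. Each edge has intensity at most $Mh^{-2s}=L^{-1+o(1)}$, and each node has intensity at most $\omega^{O(1)}$. So Lemma 3 applies.

Explore $G^\pm$ from a rare root to depth $2t+1$. Except with probability $N^{-c}$, the neighbourhood is a tree and the following hold.

- In $G^+$, none of its vertices has an exceptional hyperedge.
- In $G^-$, its tuples are clean and pairwise disjoint.

For the second point, cleanliness is independent of $G^-$. Also, the edges from a rare vertex to tuples containing a given $i\ge L^\eta$ have intensity at most $Mh^{-s}i^{-s}(h/i)^{1-s}\omega^{o(1)}\le N^{-c}$. Whp only $o(L)$ roots in $(h,L\omega^2]$ violate these conditions.

Label each tree from the bottom. The bottom tuples are declared *live* in $G^+$ and not live in $G^-$. A non-root vertex is *loose* if it has no live child. A higher tuple is live if it has no loose child. The root is *good* if it has at least two live children.

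*A root in $U$ is good in $G^+$.* We show by induction from the bottom that loose vertices are outside $U$ and that tuples which are not live are dependent. By (5), a loose vertex has at most one hyperedge with independent hub part. So (∗∗) puts it outside $U$, and its parent is a trace. Applying (∗∗) at the root proves the claim.

*A root that is good in $G^-$ is in $U$.* Keep the root and two of its live children. Recursively keep all children of each kept tuple, and one live child of each kept non-root vertex. No bottom tuple is kept, so all neighbours of a kept tuple are kept.

Each kept vertex is adjacent to two disjoint kept tuples. By (∗), these remain independent until the first kept vertex is deleted. One of the two avoids any given $u$. Lemma 1(i) therefore rules out that first deletion.

We now count good roots. At a given level of the branching process, a vertex $v$ has $\mathrm{Po}((x/v)^s)$ live children, and a tuple $Z$ has $\mathrm{Po}((y/\pi(Z))^s)$ loose children. Moving up the tree transforms the parameters by

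$$y^s=M\sum_{v>h}v^{-s}\mathrm e^{-(x/v)^s},\qquad (x')^s=M\sum_{Z\in\mathcal T^\pm}\pi(Z)^{-s}\mathrm e^{-(y/\pi(Z))^s}.$$

The iteration starts from $x=0$ for $G^-$ and from $y=0$ for $G^+$.

Write $x=L\xi$ and $y=L\zeta$, and fix $\rho<\lambda<1$. Uniformly for $\xi,\zeta\in[\omega^{-\lambda},\omega^\lambda]$,

$$\zeta=(1+o(1))\,b^\sigma\xi^{-\rho},\qquad \xi'=(1+o(1))\,(bJ^\pm)^\sigma\zeta^{-\rho}. \tag{6}$$

The first relation is (2). The second follows from (4) by partial summation. The tails are controlled because the count in (4) is $O(J^\pm x)$ for every $x$.

The first nonzero iterate is $\omega^{\rho+o(1)}$. Since $J^\pm=\omega^{o(1)}$, all later iterates stay in the window. Each round of (6) contracts $\log\xi$ towards the fixed point by a factor $\rho^2$, with additive error $o(1)$. As $\rho^{2t}\log\omega\to0$, at the root we have

$$\xi\sim(b^\sigma J^\pm)^{1/(1+\rho)}.$$

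By (3), the expected number of good roots in $(h,L\omega^2]$ is asymptotic to

$$\Gamma(1+\rho)\,L\,(b^\sigma J^\pm)^{1/(1+\rho)}.$$

Lemma 3 with two roots bounds the variance by the mean plus $O((L\omega^2)^2N^{-c})$, which is $o(L^2)$.

The counts for $G^-$ and $G^+$ thus bound $|\mathrm v_{\rm core}|$ from below and above, up to $o(L)$. Letting $\eta\to0$ and using $\log L=(\log N)/(1+\rho)$ completes the proof of Theorem 1(a). ∎

The one-sided peeling of $G^\pm$ is of the type studied by Darling and Norris [14], with tuples of hubs in the role of their vertices.

## III. The core for $\gamma>\gamma_c$

Now $\theta<1$. Put

$$R=N^{1/(1+\theta)},\qquad M=R^{1+d(s-1)},\qquad h=R/\omega .$$

By uniqueness of the final hypergraph [9], we may choose the order of the deletions.

### A. Removal of the hubs

For each $i\le h$, put $z=R/i$. Apply Lemma 2 with $X=\{i\}$ and $I=(Rz,2Rz]$, letting $\mathcal E_v$ consist of the sets through $v$ whose members are all at least $i$. The candidates have intensity $\Omega(z^{s(1-\theta)})$, and each $\mathcal E_v$ has intensity $O(z^{-s(1-\theta)})$. Whp we obtain a hyperedge $\{i\}\cup Y_i$ for every $i\le h$.

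Process $i=1,2,\dots$ in order. At step $i$, the current hypergraph consists of the singletons below $i$ and the original hyperedges with no member below $i$. The vertices of $Y_i$ then lie only in copies of $\{i\}\cup Y_i$, so Rule 2 deletes them. The singleton $\{i\}$ then removes every other hyperedge through $i$.

Apart from isolated singletons, what remains is the Poisson hypergraph $\mathcal H'$ of hyperedges avoiding $[1,h]$. We study $\mathcal H'$ under its unconditioned law.

Apply leaf moves to $\mathcal H'$ for as long as possible. Let $\mathcal C$ be the family of its hyperedges that survive with at least two vertices. Their remnants form a hypergraph of minimum degree at least two. It suffices to show that $|\mathcal C|$ is bounded in probability.

### B. Forced vertices

We define two notions in $\mathcal H'$ by finite induction.

- A vertex $u\in e$ is *free for $e$* if every other hyperedge $f\ni u$ contains a vertex $w\ne u$ that is forced by a hyperedge other than $f$.
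- A vertex $v\in e$ is *forced by $e$* if all other vertices of $e$ are free for $e$.

**Lemma 6.** *If $v$ is forced by $e$, then $v$ is never deleted as a leaf of a hyperedge $f\ne e$, and no such $f$ through $v$ belongs to $\mathcal C$.*

*Proof.* Use induction on the depth of the definition. Let $u\in e\setminus v$. Every hyperedge $f'\ne e$ through $u$ contains a forced vertex $w\neq u$ to which the induction hypothesis applies. So $f'$ never shrinks to $\{u\}$, and $f'\notin\mathcal C$.

Consequently, $e$ can be removed only by a singleton $\{v\}$, and once such a singleton exists, one remains forever. In either case $v$ cannot be deleted as a leaf of $f$.

Suppose $f\in\mathcal C$. Then $v$ survives and forms no singleton. Hence $e$ survives, with some vertex $u\neq v$. That vertex lies in another member of $\mathcal C$, which we have excluded. ∎

In $\mathcal H'$ the intensity is at most $\omega^{O(1)}$ through one vertex and at most $R^{-1+o(1)}$ through two, so Lemma 3 applies. Hyperedges of size above $d$ have intensity at most $R^{1-s+o(1)}$ at each vertex.

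At a cost of $N^{-c}$, we may therefore use the branching process in which $v$ receives each $(d-1)$-set $Y\subset(h,\infty)$ with intensity $Mv^{-s}\pi(Y)^{-s}$. Define $F$ by

$$F(x)^s=M\sum_{Y}\ \prod_{u\in Y}u^{-s}\mathrm e^{-(x/u)^s}.$$

If each vertex $w$ at one level is unforced with probability $\mathrm e^{-(x/w)^s}$, then a vertex $u$ one level up is free with probability $\mathrm e^{-(F(x)/u)^s}$. A vertex $v$ two levels up is unforced with probability $\mathrm e^{-(F(F(x))/v)^s}$. We start from $x=0$.

Fix $\theta<\lambda<1$. We have $F(0)=\Theta(R\omega^\theta)$. For $\xi\in[\omega^{-\lambda},\omega^\lambda]$, (2) gives

$$F(R\xi)\sim R\,\bigl(b^{d-1}/(d-1)!\bigr)^\sigma\,\xi^{-\theta}.$$

As in Sec. II D, the logarithm contracts. After $2t$ iterations, $x=\Theta(R)$ and

$$M(bx^{1-s})^{d-1}/(d-1)!\sim x^s. \tag{7}$$

Put $q_v=\mathrm e^{-(x/v)^s}+N^{-c}$, with $c$ small. Add at most $K$ prescribed hyperedges, with union $W$, to an independent copy of $\mathcal H'$. Explore that copy from the vertices of $W$ in turn.

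A successful exploration avoids the rest of $W$. If it finds its root forced, the root is therefore still forced after the addition, by a hyperedge that was not prescribed. Lemmas 3 and 6 give

$$\Pr[\text{all prescribed hyperedges lie in }\mathcal C]\le\prod_{v\in W}q_v. \tag{8}$$

Let $S_m=\sum_{v>h}v^{-ms}q_v$. By (2) and (7),

$$\nu:=\sum_{r=d}^Da_r\frac{MS_2S_1^{r-2}}{(r-2)!}\longrightarrow(d-1)\rho=\theta<1 .$$

### C. Counting what remains

We finish with a path count in the style of Chvátal and Reed [15]. A *chain* is a sequence of distinct hyperedges $e_1,\dots,e_\ell$ with distinct linking vertices $v_j\in e_j\cap e_{j+1}$. Copies count as distinct hyperedges here. The *excess* of the chain is

$$k=\sum_j|e_j|-(\ell-1)-\Bigl|\bigcup_je_j\Bigr|.$$

This is the number of independent cycles in its incidence graph.

Let $\ell\le K$, and apply Mecke's formula with (8). In a chain of excess zero, each linking vertex contributes $S_2$ and each other vertex contributes $S_1$. The expected number of such chains in $\mathcal C$ is thus at most $\nu^\ell S_1^2/S_2=O(R\nu^\ell)$.

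A chain of excess $k$ arises by making $k$ identifications among these vertex positions, in at most $(D\ell)^{2k}$ ways. Suppose $j+1$ positions are merged, with total multiplicity $m\le2(j+1)$. Their contribution of $\mathrm e^{O(j)}R^{j+1-ms}$ is replaced by $S_m=O(h^{1-ms})$. The ratio is at most $(\omega^{O(1)}/R)^j$. Hence the expected number of chains in $\mathcal C$ with length $\ell$ and excess $k$ is at most

$$O(R\nu^\ell)\,\bigl(R^{-1+o(1)}\bigr)^k.$$

Whp, then, $\mathcal C$ has no chain of length $K$ and no chain of excess at least two.

A connected graph of minimum degree at least two is either a cycle or contains a path whose vertices span two further edges. Apply this to the incidence graph of the remnants. The second alternative gives a chain of excess at least two. So each component is a cycle, and its original hyperedges have no further intersections.

By (8), the expected number of such cycles with $\ell<K$ hyperedges is at most $\nu^\ell$. Since $\sum_\ell\ell\nu^\ell=O(1)$, the size of $\mathcal C$ is bounded in probability. This proves Theorem 1(b). ∎

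## IV. The swap rule

Let $\theta>1$. Since $\theta<d-1$, the exponent $\beta=1-\theta/d$ satisfies

$$\beta>\frac1{1+\theta}>\frac1d,\qquad d\rho\beta-1=\frac{(\theta-1)(d-1-\theta)}{d-1}>0. \tag{9}$$

Swap deletions preserve the minimum cover size $\tau$. With $R=N^{1/(1+\theta)}$, one cover consists of $[1,R]$ together with a vertex from each hyperedge avoiding it. Thus

$$\mathbb E\tau\le R+O(MR^{d(1-s)})=O(R).$$

At most $\tau$ vertices ever form singleton traces, which is negligible on the scale $N^\beta$.

### A. Lower bound

Put $y=N^\beta/\omega^d$ and $A=N^{1/d}\omega$. Let $I$ be either $(A,2A]$ or $(2A,4A]$. Call a set $Q\subseteq I$ of size $2(d-1)$ *safe* if no hyperedge $e$ has $e\cap[1,y]\subseteq Q$.

For a given $Q$, the offending hyperedges with at least $d$ vertices in $Q$ have intensity $O(MA^{-sd})=o(1)$. Those with $j<d$ vertices in $Q$ have intensity

$$O\bigl(MA^{-sj}y^{(d-j)(1-s)}\bigr)=N^{s(d-j)(1/d-\rho\beta)+o(1)},$$

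which is $o(1)$ by (9). So whp, for both choices of $I$, all but a fraction $o(1)$ of the pairs of $(d-1)$-subsets of $I$ are disjoint and have a safe union.

Fix $v\le y$, and choose $I$ not containing $v$. The hyperedges $Z\cup\{v\}$ with $Z\subseteq I$ and $|Z|=d-1$ are independent of which subsets of $I$ are safe. Their number is Poisson with mean

$$\Omega\bigl(My^{-s}A^{(d-1)(1-s)}\bigr)=\Omega\bigl(\omega^{s(d-\theta)}\bigr)=\Omega(\omega).$$

Given their number, the sets $Z$ are independent samples from a law within a constant factor of uniform. Group them into pairs. With probability $1-\mathrm e^{-\Omega(\omega)}$, some pair $Z,Z'$ is disjoint and has a safe union. Whp this holds for every $v\le y$.

As long as $[1,y]\subseteq U$, the set $S=U\setminus(Z\cup Z')$ is a cover containing $v$. Removing $v$ uncovers both $Z\cup\{v\}$ and $Z'\cup\{v\}$, and no other vertex meets both. So no $v\le y$ can be the first to be deleted. This proves the lower bound in Theorem 2.

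### B. Upper bound

Each $d$-set with product at most $N/\omega$ is absent with probability at most $\exp(-\omega^s)$. Whp all of them are hyperedges.

Put $x=(N/\omega)^{(d-1)/d}$. Call $v>y$ *light* if every hyperedge $e\ni v$ has $\pi(e\setminus v)\le x$. By (1), the expected number of vertices that are not light is at most

$$y+\sum_v\min\bigl(1,\,Mv^{-s}x^{1-s}\omega^{o(1)}\bigr)=N^{\beta+o(1)}.$$

It suffices to show that a light vertex can be deleted at every stage.

Let $S\subseteq U$ be a cover containing a light vertex $v$. Call a hyperedge *private* if it meets $S$ only in $v$. If there is none, then $S\setminus\{v\}$ is already a cover. Otherwise, let $u$ be the smallest vertex other than $v$ in any private hyperedge. Then $u\le x^{1/(d-1)}\le y$, so $u\in U$ by the lower bound.

Suppose a private hyperedge $e$ avoids $u$, and take a $(d-1)$-set $Z\subseteq e\setminus v$. By the choice of $u$,

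$$\pi(Z\cup\{u\})\le\pi(Z)^{d/(d-1)}\le N/\omega .$$

So $Z\cup\{u\}$ is a hyperedge disjoint from $S$, a contradiction. Hence $u$ lies in every private hyperedge, and $(S\setminus\{v\})\cup\{u\}$ is a cover. This proves Theorem 2. ∎

### C. Testing the rule

Suppose $|U|\ge2$. The swap rule fails at $v$ exactly when some traces through $v$ have no other common vertex and their union, with $v$ removed, is independent. Indeed, a cover on which the rule fails supplies such traces through its private hyperedges. Conversely, given such traces, remove from $U$ all their vertices except $v$; the rule fails on the resulting cover.

At most $D$ traces are needed: one trace, and for each of its other vertices a trace avoiding that vertex. For fixed $D$, the rule can therefore be tested in polynomial time.
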